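# Myersonian Regression Is Hard Only at Plateaus

Claude

*Autonomous unpublished manuscript*

## Abstract

Myersonian regression asks for a feature-based pricing policy whose revenue is within $\epsilon$ of the best norm-bounded linear policy. Known algorithms take time exponential in a power of $1/\epsilon$. We determine which smooth demand classes allow a polynomial running time.

Suppose that the buyer's demand curve, given the features, lies in or near a compact convex class of $C^k$ curves. The features, and the way demand depends on them, are arbitrary. Say that a revenue curve has a *plateau* if its first $k$ derivatives vanish at an optimal price. If no revenue curve of the class has a plateau, we give a learner that runs in time $O(n/\epsilon^{c_0})$ on $n$ features, for an absolute constant $c_0$. If some curve has a plateau, then no polynomial-time learner exists, whatever form its policy takes, assuming that learning parity with noise is hard. The tractable side includes mixed logit demand and adversarial bids perturbed by Gaussian noise.

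The same method classifies regression losses when predictions must lie in a given range. A piecewise analytic loss is learnable in polynomial time exactly when it is analytic or satisfies a higher-order form of convexity.

## 1 Introduction

A buyer with value $v$ has *demand curve* $S(p)=\Pr[v\ge p]$ and *revenue curve*

$$F(p)=p\cdot S(p).$$

A maximizer of $F$ is a Myerson price. For the equal-revenue distribution, a whole interval of prices is optimal. We show that such ties are what makes contextual pricing computationally hard. For smooth demand, neither non-concavity nor the presence of many local maxima is an obstacle.

We work in the setting of Liu, Paes Leme and Schneider [2020]. The seller sees samples $(x,v)$ from a distribution $\mathcal D$, where $x\in\mathbb R^n$, $\|x\|_2\le1$ and $v\in[0,1]$. Price $p$ earns $\mathrm{REV}(p;v)=\max(p,0)\cdot\mathbf 1\{p\le v\}$, and the benchmark is

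$$R^*=\sup_{\|w\|_2\le1}\ \mathbb E\,[\mathrm{REV}(\langle w,x\rangle;v)].$$

Liu et al. approximate the empirical version of this benchmark in time $e^{\mathrm{poly}(1/\epsilon)}$ times a polynomial in the input size. Under the Exponential Time Hypothesis, they show that optimizing over linear policies on arbitrary data requires such a dependence on $\epsilon$. A seller, however, is free to use a nonlinear policy, and usually knows something about the shape of demand. We ask what she needs to know in order to reach $R^*-\epsilon$ in polynomial time.

**Demand classes** A *learner* outputs a policy $\phi$, not necessarily linear, such that $\mathbb E[\mathrm{REV}(\phi(x);v)]\ge R^*-\epsilon$ with probability at least $2/3$. Its running time bounds the sample size, the training time and the time to evaluate $\phi$. It is *efficient* if this is $\mathrm{poly}(n,1/\epsilon)$. We count arithmetic operations and do not track rounding errors.

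Fix $k\ge1$ and write $\|f\|_{C^k}=\max_{0\le i\le k}\|f^{(i)}\|_\infty$. Let $\mathbb D^k$ be the set of nonincreasing $C^k$ functions $S:[0,1]\to[0,1]$. Each of them is, on $(0,1]$, the demand curve of a distribution that may have atoms at $0$ and $1$.

A learner *handles* a class $\mathcal S\subseteq\mathbb D^k$ if it succeeds whenever the conditional demand curve $S_x(p)=\Pr[v\ge p\mid x]$ lies in $\mathcal S$ for every $x$. Nothing is assumed about the distribution of $x$ or the map $x\mapsto S_x$. We consider convex classes, since a buyer whose type is not revealed by the features has a mixture of the types' demand curves. We write $\mathcal S_\eta$ for the members of $\mathbb D^k$ within $C^k$-distance $\eta$ of $\mathcal S$.

A function $f$ on an interval has a **$k$-plateau** if it has a global maximizer $c$ with

$$f'(c)=f''(c)=\dots=f^{(k)}(c)=0 .$$

**Our Results** Our main result is a dichotomy. Its negative half assumes the hardness of learning parity with noise (LPN), stated in Section 3.

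**Theorem 1.1.** *Let $\mathcal S\subseteq\mathbb D^k$ be convex and compact in $C^k$.*

*(a) Suppose that no revenue curve $pS(p)$ with $S\in\mathcal S$ has a $k$-plateau. Then for some $\eta>0$ and $C$ depending on $\mathcal S$, a learner handles $\mathcal S_\eta$ in time $Cn/\epsilon^{c_0}$. The exponent $c_0$ is an absolute constant.*

*(b) Otherwise, under LPN, there is no $\eta>0$ for which an efficient learner handles $\mathcal S_\eta$.*

The neighborhood in (b) cannot be dropped, since a class with one member is trivial to learn. The theorem thus characterizes the classes that can be learned with some tolerance for misspecification.

Part (a) applies to arbitrary mixtures of logit demand curves with bounded coefficients. It also applies to *arbitrary* data once each bid is perturbed by Gaussian noise of fixed variance. Moreover, one polynomial-time algorithm works for all plateau-free classes without being told the class, once $\epsilon$ is small enough (Section 4).

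The idea behind (a) is to replace revenue curves by polynomials, which can be handled with kernels. Uniform approximation of $C^k$ curves needs degree about $\epsilon^{-1/k}$, which leads to exponential time. But accuracy $\epsilon$ is needed only at nearly optimal prices. At any other price, we can afford an error as large as the revenue that the price gives up. Without plateaus, a degree *independent of $\epsilon$* meets this weaker requirement.

Liu et al. also consider rewards other than revenue. Our second result, Theorem 4.3, classifies the piecewise analytic losses $\ell(p-v)$ when predictions are confined to a given interval. Under LPN, such a loss is efficiently learnable if and only if it is analytic or satisfies, on each bounded interval, an inequality

$$c_1\ell'+c_2\ell''+\dots+c_d\,\ell^{(d)}\ge0\qquad\text{with }(c_1,\dots,c_d)\ne0 .$$

Ordinary convexity is the case $\ell''\ge0$. The loss $|t|^3-t^2$, which is neither convex nor analytic, is tractable. Tukey's biweight is not.

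**Related work** Medina and Mohri [2014], Medina and Vassilvitskii [2017] and Shen et al. [2019] learn contextual prices through surrogate losses or clustering. Their methods do not guarantee revenue $R^*-\epsilon$ in polynomial time. Xu and Wang [2022] study regret against linear policies. Huh and Kandasamy [2025] give an online algorithm whose running time is exponential in $\epsilon^{-2}$, and prove hardness for sellers restricted to affine policies. Efficient algorithms are known when the value is itself a linear function of the features plus independent noise (Javanmard and Nazerzadeh [2019], Xu and Wang [2026]). We assume no such model.

The closest algorithmic work is by Shalev-Shwartz et al. [2011] and Goel et al. [2017], who combine kernels with uniform polynomial approximation. For analytic functions, that approach gives a polynomial in $1/\epsilon$ whose exponent generally depends on the function and the norm bound. For finitely smooth functions it gives exponential time.

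Our learning loop follows the boosting procedure used for multicalibration and loss outcome indistinguishability (Hébert-Johnson et al. [2018], Gopalan et al. [2023, 2024]). Testing a forecast only against the decisions it induces appears in Vovk [2005] and Zhao et al. [2021]. What we add is the construction of the tests and the proof that our condition is necessary. Weighted Fekete points are classical (Saff and Totik [1997]). Our constant degree bound is similar in spirit to finite convergence of the Lasserre hierarchy at nondegenerate optima (Nie [2014]). Hiding a parity in a function of a linear form follows Kalai et al. [2008].

## 2 Approximation Algorithms

We first reduce learning to the existence of certain polynomial inequalities, and then construct them.

**A finite model** Let $I\subseteq[-1,1]$ be a closed interval and let $\Lambda\ge1$. Let $a_1,\dots,a_D:I\to[-\Lambda,\Lambda]$ be $\Lambda$-Lipschitz functions that we can evaluate. We identify a vector $u\in\mathbb R^D$ with the curve $u(p)=\sum_j u_ja_j(p)$. Let $\mathcal K\subseteq[-1,1]^D$ be a polytope, given as the projection of a linear system of size at most $\Lambda$.

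Samples are pairs $(x,y)$ with $\|x\|_2\le1$ and $y\in[-\Lambda,\Lambda]^D$, such that $f_x:=\mathbb E[y\mid x]$ lies in $\mathcal K$. Call $w$ *feasible* if $\|w\|_2\le1$ and $\langle w,x\rangle\in I$ almost surely.

**Definition 2.1.** An *$\epsilon$-certificate* for $u\in\mathcal K$ is a linear map $T$ from $\mathbb R^D$ to polynomials of degree at most $K$ such that

$$g(p)\le\max_I u+T(g-u)(p)+\epsilon\qquad\text{for all }g\in\mathcal K,\ p\in I. \tag{1}$$

We require the matrix of $T$ in the monomial basis to have entries in $[-\Lambda,\Lambda]$.

**Theorem 2.2.** *Suppose that every $u\in\mathcal K$ has an $\epsilon$-certificate. There is an algorithm with running time $n\cdot\mathrm{poly}(D,K,\Lambda,1/\epsilon)$ that, with probability at least $9/10$, outputs $\phi$ satisfying*

$$\mathbb E f_x(\phi(x))\ge\mathbb E f_x(\langle w,x\rangle)-6\epsilon\qquad\text{for all feasible }w.$$

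*Each value $\phi(x)$ maximizes some curve in $\mathcal K$ over $I$ to within $\epsilon$.*

*Proof. Step 1: computing certificates.* Take a grid in $I$ of polynomial size, so fine that each curve $g\in\mathcal K$ and each admissible polynomial $T(g-u)$ changes by at most $\epsilon/2$ when $p$ is rounded to the grid. Let $p_u$ be the best grid point for $u$. Consider the constraints

$$g(p)\le u(p_u)+T(g-u)(p)+2\epsilon\qquad(g\in\mathcal K,\ p\text{ in the grid}).$$

They are linear in $T$, and by (1) they are feasible with slack. We can separate over them by solving one linear program over $\mathcal K$ per grid point. The ellipsoid method therefore finds a solution $T_u$, with entries in $[-\Lambda,\Lambda]$, in polynomial time. This solution satisfies the same inequality on all of $I$ with $3\epsilon$ in place of $2\epsilon$.

*Step 2: bounding the regret by one vector.* Define $\tau_0(u),\dots,\tau_K(u)\in\mathbb R^D$ by

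$$(T_ud)(p)-d(p_u)=\sum_{i=0}^K\langle\tau_i(u),d\rangle\,p^i\qquad(d\in\mathbb R^D).$$

In the Hilbert space $\bigoplus_{i=0}^K(\mathbb R^n)^{\otimes i}$, put

$$\Psi(w)=(w^{\otimes i})_i,\qquad \Phi(x,u)\,d=\big(\langle\tau_i(u),d\rangle\,x^{\otimes i}\big)_i .$$

Then $\|\Psi(w)\|\le\sqrt{K+1}$, and $\Phi(x,u)$ has operator norm at most $L:=2\Lambda\sqrt{D(K+1)}$. Step 1 with $g=f_x$ and $p=\langle w,x\rangle$ gives

$$f_x(\langle w,x\rangle)-f_x(p_u)\le\langle\Psi(w),\Phi(x,u)(f_x-u)\rangle+3\epsilon .$$

For a *forecast* $x\mapsto u_x\in\mathcal K$, let

$$M=\mathbb E[\Phi(x,u_x)(y-u_x)]=\mathbb E[\Phi(x,u_x)(f_x-u_x)].$$

Taking expectations, the policy $\phi(x)=p_{u_x}$ loses at most $\sqrt{K+1}\,\|M\|+3\epsilon$ against every feasible $w$.

*Step 3: making $M$ small.* Let $\gamma=\epsilon/\sqrt{K+1}$, and start from a constant forecast. In each round, estimate $M$ by its average $\hat M$ over $m$ fresh samples. If $\|\hat M\|\le2\gamma$, stop and output $\phi$. Otherwise update

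$$u_x\leftarrow\Pi_{\mathcal K}\Big(u_x+\frac{\gamma}{L^2}h_x\Big),\qquad h_x=\Phi(x,u_x)^\top\frac{\hat M}{\|\hat M\|},$$

where $\Pi_{\mathcal K}$ is Euclidean projection.

Suppose that $\|\hat M-M\|\le\gamma$ in every round. On stopping, $\|M\|\le3\gamma$, and Step 2 gives the guarantee. On updating, $\|h_x\|_2\le L$ and

$$\mathbb E\langle h_x,f_x-u_x\rangle=\langle\hat M,M\rangle/\|\hat M\|\ge\gamma .$$

Since $f_x\in\mathcal K$, projecting does not increase the distance to $f_x$. So each update lowers $\mathbb E\|f_x-u_x\|_2^2$ by at least $\gamma^2/L^2$. This quantity starts at no more than $4D$, so there are at most $R=4DL^2/\gamma^2$ updates. We halt after that many in any case.

We have $\mathbb E\|\hat M-M\|^2\le4\Lambda^2DL^2/m$. By Markov's inequality, taking $m\ge40(R+1)\Lambda^2DL^2/\gamma^2$ makes all the estimates accurate with probability at least $9/10$.

*Step 4: running time.* The tensors are never formed. Both $\|\hat M\|$ and $h_x$ can be computed from powers of inner products with the stored samples. To evaluate the forecast at any $x$, replay the updates in order. Each takes one certificate computation, one sum over $m$ samples and one convex quadratic program. $\square$

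**Weighted approximation** The next lemma is the core of the argument. We will apply it with $G(p)$ equal to $\epsilon$ plus the revenue that price $p$ gives up under the current forecast.

Call $G\in C^k[-1,1]$ *$(\kappa,\delta)$-steep* if, for every subinterval $U$ of length at most $\delta$, there is an $i\in\{0,\dots,k\}$ with $|G^{(i)}|\ge\kappa$ throughout $U$.

**Lemma 2.3.** *There is a degree $K_0=K_0(k,\kappa,\delta)$ with the following property. If $G$ is $(\kappa,\delta)$-steep and $0<\epsilon\le G\le3$, then there is a linear map $T_0$ from $C^k[-1,1]$ to polynomials of degree at most $K_0$ such that, for every $e$,*

$$|e-T_0e|\le\frac{2(k+1)}{\kappa}\,\|e\|_{C^k}\,G\quad\text{pointwise},\qquad\|T_0e\|_\infty\le\frac{12k}{\epsilon}\|e\|_\infty .$$

*Proof. Step 1: a short interval.* Let $U$ be a closed interval of positive length at most $\delta$, with $|G^{(i)}|\ge\kappa$ on $U$. Put $C_1=(k+1)/\kappa$. We construct a linear map $L_U$ into polynomials of degree less than $k$ such that, on $U$,

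$$|e-L_Ue|\le C_1\|e\|_{C^k}G,\qquad|L_Ue|\le(3k/\epsilon)\|e\|_\infty. \tag{2}$$

If $i=0$, take $L_U=0$. Otherwise choose $z_1,\dots,z_i\in U$ to maximize

$$\prod_{s<t}|z_s-z_t|\Big/\prod_sG(z_s),$$

and let $L_U$ be Lagrange interpolation at these distinct nodes. Replacing $z_s$ by $p\in U$ cannot increase the ratio. Hence the Lagrange basis polynomials satisfy $|\ell_s(p)|\le G(p)/G(z_s)$. This gives the second part of (2), and also $|L_UG|\le iG$.

Let $W(p)=\prod_s(p-z_s)$. The interpolation remainder formula says that $e(p)-L_Ue(p)=e^{(i)}(\xi)W(p)/i!$ for some $\xi\in U$. Applied to $G$ itself, it gives

$$\kappa|W(p)|/i!\le|G(p)-L_UG(p)|\le(i+1)G(p).$$

Substituting this bound on $W$ into the formula for a general $e$ proves the first part of (2).

*Step 2: gluing.* Fix a smooth nonnegative partition of unity $(\theta_j)$ on $[-1,1]$, with $\theta_j$ supported in such an interval $U_j$. Put $Ee=\sum_j\theta_jL_{U_j}e$. Then (2) holds for $E$ on all of $[-1,1]$. In particular, $\|Ee\|_\infty\le C_2\|e\|_{C^k}$ with $C_2=1+3C_1$.

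The range of $E$ lies in the finite-dimensional space $V=\mathrm{span}\{\theta_j(p)p^i:i<k\}$, which does not depend on $G$. Polynomials are dense in $C^k$. So there are a degree $K_0$ and a linear map $A$ from $V$ to polynomials of degree at most $K_0$, both independent of $G$, with

$$\|s-As\|_{C^k}\le\|s\|_\infty/(2C_2)\qquad(s\in V).$$

*Step 3: removing the last error.* The error made by $A$ need not be small relative to $G$, so we feed it back in. The operator $Q=(\mathrm{Id}-A)E$ has norm at most $1/2$ on $C^k$. Hence $H=(\mathrm{Id}-Q)^{-1}$ exists and has norm at most $2$. Define

$$T_0=AEH .$$

Its values have degree at most $K_0$. Since $\mathrm{Id}-Q=(\mathrm{Id}-E)+AE$, we have $\mathrm{Id}-T_0=(\mathrm{Id}-E)H$. The first claim now follows from (2).

For the second, $H=\mathrm{Id}+HQ$ gives

$$\|EHe\|_\infty\le\|Ee\|_\infty+2C_2\|Qe\|_{C^k}\le2\|Ee\|_\infty .$$

Also $\|As\|_\infty\le2\|s\|_\infty$. Therefore $\|T_0e\|_\infty\le4\|Ee\|_\infty\le(12k/\epsilon)\|e\|_\infty$. $\square$

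**Bernstein polynomials** For $d\ge k$ and $0\le j\le d$, let

$$p_j=-1+\frac{2j}{d},\qquad b_j(p)=\binom dj\Big(\frac{1+p}2\Big)^j\Big(\frac{1-p}2\Big)^{d-j},\qquad B_df=\sum_jf(p_j)b_j .$$

The $b_j$ are nonnegative on $[-1,1]$ and sum to one. We use two standard facts (Lorentz [1953]), in which $\Delta$ denotes the forward difference.

- **(B1)** The $i$-th derivative of $\sum_ju_jb_j$ is bounded by $(d/2)^i\|\Delta^iu\|_\infty$. If $u_j=f(p_j)$, then $\|\Delta^iu\|_\infty\le(2/d)^i\|f^{(i)}\|_\infty$. Thus $\|B_df\|_{C^k}\le\|f\|_{C^k}$.
- **(B2)** $B_df\to f$ in $C^k$, uniformly over compact sets of $f$. Also $\|B_df-f\|_\infty\le\|f'\|_\infty/\sqrt d$.

We now prove the positive result for general rewards. Distances are measured in $C^k$.

**Theorem 2.4.** *Let $\mathcal F\subset C^k[-1,1]$ be compact and convex, with no member having a $k$-plateau. For every sufficiently small $\eta>0$ there is an algorithm with the following guarantee.*

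*It receives samples $(x,r)$, where $r:[-1,1]\to[-1,1]$ can be evaluated and $\mathbb E[r\mid x]$ is always within $\eta$ of $\mathcal F$. It runs in time $C(\mathcal F,\eta)\,n/\epsilon^{c_0}$, and with probability at least $9/10$ outputs $\phi$ with*

$$\mathbb E\,r(\phi(x))\ge\sup_{\|w\|_2\le1}\mathbb E\,r(\langle w,x\rangle)-8\epsilon .$$

*Each value $\phi(x)$ is an $\epsilon$-maximizer of a function within $4\eta$ of $\mathcal F$.*

*Proof.* Assume $\epsilon\le1$.

*Step 1: steepness.* The quantity

$$\max\big\{\max f-f(p),\ |f'(p)|,\ \dots,\ |f^{(k)}(p)|\big\}$$

is continuous and positive on the compact set $\mathcal F\times[-1,1]$. So it is at least $4\kappa$ for some $\kappa>0$. By compactness there is a $\delta>0$ such that each of $f,f',\dots,f^{(k)}$, for each $f\in\mathcal F$, varies by at most $\kappa$ on intervals of length $\delta$.

Take $\eta\le\kappa/(48(k+1))$, and let $u$ be any function within $4\eta$ of $\mathcal F$. On each interval of length at most $\delta$, either $G=\max u-u+\epsilon$ or one of its first $k$ derivatives has absolute value at least $3\kappa-8\eta\ge\kappa$ throughout. So $G$ is $(\kappa,\delta)$-steep.

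*Step 2: the finite model.* Choose finitely many rational polynomials, each within $\eta$ of $\mathcal F$, such that every member of $\mathcal F$ is within $\eta$ of one of them. Let $\mathcal F_0$ be their convex hull. By convexity of $\mathcal F$, all of $\mathcal F_0$ is within $\eta$ of $\mathcal F$.

By (B2), we can choose $d=O(1/\epsilon^2)$ so that

- $\|f-B_df\|_{C^k}\le\eta$ for all $f\in\mathcal F_0$, and
- $\|f-B_df\|_\infty\le\epsilon$ for all $f$ within $\eta$ of $\mathcal F$.

Use $I=[-1,1]$, the $D=d+1$ functions $a_j=b_j$, and the observation $y_j=r(p_j)$. Let $\mathcal K$ consist of the vectors $u\in[-1,1]^{d+1}$ for which some $f\in\mathcal F_0$ satisfies

$$\big\|\Delta^i\big(u-(f(p_j))_j\big)\big\|_\infty\le2\eta\,(2/d)^i\qquad(0\le i\le k).$$

By (B1), $\mathbb E[y\mid x]\in\mathcal K$. Also by (B1), each curve $u\in\mathcal K$ is within $2\eta$ of some $B_df$ with $f\in\mathcal F_0$, and hence within $4\eta$ of $\mathcal F$.

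*Step 3: certificates.* Choose a constant $K_1$ so that $B=B_{K_1}$ satisfies $\|f-Bf\|_{C^k}\le4\eta$ on $\mathcal F$. Then $\|g-Bg\|_{C^k}\le12\eta$ for every curve $g\in\mathcal K$.

Given $u\in\mathcal K$, apply Lemma 2.3 to $G=\max u-u+\epsilon$, which takes values in $[\epsilon,3]$. Put

$$T=B+T_0(\mathrm{Id}-B),\qquad\text{so that}\qquad\mathrm{Id}-T=(\mathrm{Id}-T_0)(\mathrm{Id}-B).$$

For every $g\in\mathcal K$,

$$|(\mathrm{Id}-T)(g-u)|\le\frac{2(k+1)}\kappa\cdot24\eta\cdot G\le G .$$

Thus $g-T(g-u)\le u+G=\max u+\epsilon$, which is (1).

The degree $K=\max(K_0,K_1)$ does not depend on $\epsilon$. Each polynomial $Tb_j$ has sup norm $O(1/\epsilon)$ and degree at most $K$, so its coefficients are $O(1/\epsilon)$. Hence $D$ and $\Lambda$ are at most $C(\mathcal F,\eta)$ times absolute powers of $1/\epsilon$. Now apply Theorem 2.2. Passing between $\mathbb E[r\mid x]$ and its Bernstein polynomial costs a further $2\epsilon$. $\square$

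*Proof of Theorem 1.1(a).* It remains to deal with the kink of $\mathrm{REV}$ at price zero. The zero curve has a plateau, so it is not in $\mathcal S$. By compactness there is an $\alpha>0$ with $\max_ppS(p)\ge2\alpha$ for all $S\in\mathcal S$.

Let $\theta:[-1,1]\to[0,1]$ be a piecewise polynomial $C^k$ function that equals $0$ for $p\le\alpha/2$ and $1$ for $p\ge\alpha$. Use the reward

$$r(p)=\theta(p)\,\mathrm{REV}(p;v)+(1-\theta(p))\,\alpha .$$

It is at least $\mathrm{REV}(p;v)$ everywhere, equals it for $p\ge\alpha$, and is at most $\alpha$ for $p\le\alpha$. Under demand $S$, its mean is $f_S(p)=\theta(p)\,pS(p)+(1-\theta(p))\alpha$.

The map $S\mapsto f_S$ is affine and Lipschitz in $C^k$, so $\mathcal F=\{f_S:S\in\mathcal S\}$ is compact and convex. Every maximizer of $f_S$ exceeds $\alpha$, and $f_S$ equals the revenue curve near it. So $\mathcal F$ has no $k$-plateau, and Theorem 2.4 applies to a neighborhood of $\mathcal S$.

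We may take $8\eta+\epsilon<\alpha$ in that theorem. Its last sentence then shows that every posted price exceeds $\alpha$. So the policy's true revenue equals its reward, which is at least $R^*-8\epsilon$. Rescaling $\epsilon$ completes the proof. $\square$

## 3 Hardness of Approximation

**Learning parity with noise** For $s,z\in\{0,1\}^N$, let $\chi_s(z)=(-1)^{\langle s,z\rangle}$. Each sample is a pair $(z,b)$ with $z$ uniform and $b\in\{\pm1\}$.

- In the *planted* case, a uniform secret $s$ is drawn once, and $\mathbb E[b\mid z]=\chi_s(z)/2$.
- In the *null* case, $b$ is uniform and independent of $z$.

The LPN assumption (Blum et al. [1993]), in its nonuniform decision form, says that no polynomial-size circuits distinguish the two cases with advantage $1/\mathrm{poly}(N)$ for infinitely many $N$. Our reductions use real constants and draws from fixed distributions. These do not depend on the LPN samples, so they can be hard-wired by averaging.

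**Lemma 3.1.** *Suppose that, for infinitely many $N$, LPN samples can be efficiently converted into samples of a learning problem with bounded rewards. Suppose also that there are numbers $A$ and $\Gamma\ge1/\mathrm{poly}(N)$ such that:*

- *in the null case, every allowed policy has expected reward at most $A$;*
- *for a $1/\mathrm{poly}(N)$ fraction of secrets, the planted instance is valid and its benchmark is at least $A+\Gamma$.*

*Then, under LPN, the problem has no efficient learner.*

*Proof.* Run the learner with $\epsilon=\Gamma/3$, cutting it off at its time bound. Estimate the reward of its policy on fresh samples, to within $\Gamma/6$ and with failure probability $2^{-N}$. Accept if the estimate exceeds $A+\Gamma/3$. The acceptance probability is at most $2^{-N}$ in the null case and at least $1/\mathrm{poly}(N)$ in the planted case. $\square$

*Proof of Theorem 1.1(b).* Fix $\eta>0$. Let $F(p)=pS(p)$, with $S\in\mathcal S$, have a $k$-plateau at $c$, and put $F^*=F(c)$.

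If $F^*=0$, then $S=0$. In that case replace $S$ by a positive multiple of $\sum_{i=0}^k(1-p)^i$ with norm at most $\min(\eta/2,1)$. Its revenue curve is a multiple of $1-(1-p)^{k+1}$, which has a $k$-plateau at $1$. So we may assume that $S\in\mathcal S_{\eta/2}$ and $F^*>0$. Then $c>0$, and $F'(c)=0$ gives $S'(c)=-S(c)/c<0$.

*Step 1: creating an equal-revenue interval.* Fix a smooth $\theta:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. For $\delta<c/4$, put

$$\theta_\delta(p)=\theta\Big(\frac{p-c}\delta\Big),\qquad F_0=F+\theta_\delta\,(F^*-F),\qquad S_0=S+\theta_\delta\,\frac{F^*-F}{p} .$$

Then $F_0\le F^*$, with equality on $[c-\delta,c]$.

On $U=[c-2\delta,c+2\delta]\cap[0,1]$, the plateau condition gives $(F^*-F)^{(i)}=o(\delta^{k-i})$ for $0\le i\le k$. By the Leibniz rule, $\|S_0-S\|_{C^k}\to0$ as $\delta\to0$. Fix $\delta$ so that this distance is at most $\eta/4$ and $S_0'<0<S_0$ on $U$. Then $S_0$, and every sufficiently small $C^k$ perturbation of it supported in $U$, lies in $\mathcal S_\eta$.

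*Step 2: adding a ripple.* Let $h=\delta/N$ and

$$e(p)=\beta N^{-k}\,\theta_\delta(p)\cos\big(\pi(p-c+\delta)/h\big).$$

For a small constant $\beta>0$ and every $N$, both curves $S_{\pm1}=S_0\pm e/p$ lie in $\mathcal S_\eta$, as do their mixtures. Given a sample $(z,b)$, output

$$x=\big(\sqrt{c-\delta},\ \sqrt h\,z\big)$$

and a value $v$ drawn according to $S_b$. Note that $\|x\|_2^2\le c\le1$.

*Step 3: the gap.* In the null case $S_x=S_0$ for every $x$, so no policy earns more than $F^*$.

In the planted case, the revenue curve given $x$ is $F_0+\frac12\chi_s(z)e$. The vector $w=(\sqrt{c-\delta},\sqrt h\,s)$ has norm at most $1$ and posts the price

$$p=c-\delta+h\langle s,z\rangle\in[c-\delta,c].$$

At this price $F_0(p)=F^*$ and $e(p)=\beta N^{-k}\chi_s(z)$. So $w$ earns $F^*+\beta N^{-k}/2$, and Lemma 3.1 applies. $\square$

## 4 Applications and Extensions

**Analytic demand** For analytic families, the plateau condition holds automatically.

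**Corollary 4.1.** *Suppose that a family of demand curves extends holomorphically, with a common bound, to a complex neighborhood of $[0,1]$. Suppose also that $S(1/2)$ is bounded away from zero over the family. Then a learner with running time $O(n/\epsilon^{c_0})$ handles all mixtures of the family. For some $k$, it also handles a $C^k$-neighborhood of them.*

*Proof.* Let $\mathcal S$ be the closure of the set of mixtures under locally uniform convergence. By Montel's theorem and Cauchy's estimates, $\mathcal S$ is compact in every $C^k$. Suppose that for each $k$ some $S_k\in\mathcal S$ has a revenue curve with a $k$-plateau at $c_k$. Pass to a subsequential limit $(S,c)$. All derivatives of the analytic function $pS(p)$ vanish at $c$, so this function is constant. It is zero at $p=0$ and positive at $p=1/2$, a contradiction. Hence Theorem 1.1(a) applies for some $k$. $\square$

Here are two examples. In both, revenue curves can have many local maxima.

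- **Mixed logit.** Take the curves $1/(1+e^{bp-a})$ with $|a|\le L$ and $0\le b\le L$. The distribution of $(a,b)$ may depend arbitrarily on $x$.
- **Smoothed bids.** An adversary chooses the distribution of $(x,v_0)$ with $v_0\in[0,1]$. The value is $v_0$ plus independent $N(0,\sigma^2)$ noise, clipped to $[0,1]$. The learner does not see $v_0$.

The parameters $L$ and $\sigma$ affect the constant in the running time, but not the exponent.

**Unknown classes** Because the exponent is absolute, the seller does not need to know the class.

**Corollary 4.2.** *There is one algorithm, with running time $n\cdot\mathrm{poly}(1/\epsilon)$, that has the following property. For every $k$ and every $\mathcal S$ as in Theorem 1.1(a), there are $\eta,\epsilon_0>0$ such that it handles $\mathcal S_\eta$ for all $n$ and all $\epsilon\le\epsilon_0$.*

*Proof.* Our learner depends on $\mathcal S$ only through a finite list of constants, which can be taken rational. Enumerate all such lists, and run the first $\lceil1/\epsilon\rceil$ of the resulting learners with accuracy $\epsilon/2$. Cut off each training run and each evaluation after $n/\epsilon^{c_0+1}$ steps, posting price zero on a timeout. Select the best policy on $O(\epsilon^{-2}\log(1/\epsilon))$ fresh samples. For small $\epsilon$, a correct list is included and is never cut off. Hoeffding's inequality completes the proof. $\square$

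**Other loss functions** Let $\rho=-\ell$ be a reward that depends on the residual $p-v$. We assume that $\rho:\mathbb R\to\mathbb R$ is locally bounded, is continuous from at least one side at each point, and can be evaluated efficiently.

An instance with bound $B$ consists of a closed interval $I\subseteq[-B,B]$ and a distribution over pairs $(x,v)$ with $\|x\|_2\le1$ and $|v|\le B$. The interval is given to the learner, and plays the role of a price floor and cap. The learner must predict in $I$. It competes with all $w$ such that $\|w\|_2\le B$ and $\langle w,x\rangle\in I$ almost surely. Call $\rho$ *tractable* if for each $B$ there is an efficient learner. Here the polynomial may depend on $\rho$ and $B$, but not on $I$.

Call $\rho$ **convex of finite order** if, on every bounded open interval, there is a real polynomial $P\ne0$ with $P(0)=0$ such that $P(\partial)\rho\ge0$ as a distribution. Here $\partial=d/dt$. The definition is unchanged if $\rho$ is replaced by $\ell$.

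**Theorem 4.3.**

*(a) If $\rho$ is real-analytic or convex of finite order, then it is tractable.*

*(b) If $\rho$ is neither $C^\infty$ nor convex of finite order, then under LPN it is not tractable.*

The proof is in Appendix A. The analytic case of (a) is in the spirit of Shalev-Shwartz et al. [2011]. A piecewise analytic function, with pieces that extend analytically past their endpoints, is either analytic or not $C^\infty$. So the theorem classifies all such losses.

For example, $\ell(t)=|t|^3-t^2$ is tractable because $\ell^{(4)}=12\delta_0$, where $\delta_0$ is the Dirac mass. The relative error of a log-linear model, $\ell(t)=|e^t-1|$, is tractable because $\ell''-\ell'=2\delta_0$.

In general, our proof of (b) uses the restriction to $I$. When $\rho$ is nonnegative, compactly supported and not $C^\infty$, hardness holds even for learners that may predict anywhere. This covers Tukey's biweight $(1-t^2)_+^3$, the truncated square $(1-t^2)_+$ and the capped absolute value $(1-|t|)_+$.

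## 5 Conclusion

For compact convex classes of smooth demand curves, and assuming LPN, Myersonian regression can be solved robustly in polynomial time exactly when no revenue curve is flat to order $k$ at an optimal price. In that case, the running time has the same exponent for every class.

Several questions remain. We have not optimized $c_0$, and the constant $C$ comes from compactness and may be very large. Our policies are nonlinear, and we do not characterize when a linear policy can be found efficiently. Theorem 4.3 leaves open the $C^\infty$ losses that are neither analytic nor convex of finite order. It also leaves open the general classification when predictions are unrestricted.

## A Omitted Proofs

We need a classical fact about Chebyshev systems. We write $\mu(g)=\int g\,d\mu$.

**Lemma A.1** (Pólya; Markov–Krein). *Let $P$ have degree $d\ge1$ with $P(0)=0$, and let $Z=\ker P(\partial)$. There is a $\delta>0$ such that the following holds on every closed interval $U$ of length at most $\delta$.*

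*Let $r_1,\dots,r_D$ be smooth, with $P(\partial)r_j>0$ on $U$. For every probability measure $\mu$ on $U$ there is a probability measure $\bar\mu$ on $U$ such that $\nu(r_j)\le\bar\mu(r_j)$ for every $j$ and every probability measure $\nu$ on $U$ that agrees with $\mu$ on $Z$.*

*Proof.* On short intervals, nonzero members of $Z$ have at most $d-1$ zeros. Also, if a smooth $g$ has $d+1$ zeros there, then $P(\partial)g$ has a zero (Pólya [1922]). So $Z$ and each $Z\oplus\mathbb Rr_j$ are Chebyshev spaces on $U$. The same holds with any convex combination of the $r_j$ in place of $r_j$. Therefore the defining determinants have the same sign for all $j$.

If the moment vector $\mu|_Z$ lies on the boundary of the moment space, it has a unique representing measure, and we take $\bar\mu=\mu$. Otherwise, the Markov–Krein theorem says that $\nu(r_j)$ is maximized by one of the two principal representations of $\mu|_Z$. Which one depends only on that sign. See Karlin and Studden [1966, Chapters II and III]. $\square$

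**Proof of Theorem 4.3(a)**

*Step 1: reducing to majorants.* Rescale so that $B=1$ and $|\rho|\le1$ on $[-3,3]$. In the finite-order case, take $P$ for the interval $(-3,3)$ and let $d=\deg P$.

If $d=1$, then $\rho$ is monotone there, and an endpoint of $I$ is optimal for every label. If $d\ge2$, then $P(\partial)\rho$ is a measure. So $\rho^{(d-1)}$ has locally bounded variation, and $\rho$ is Lipschitz on $[-2,2]$. In both cases, one-sided continuity rules out exceptional points. An analytic $\rho$ is also Lipschitz on $[-2,2]$.

We may now assume that $|I|\ge\epsilon$, since otherwise any prediction in $I$ is $O(\epsilon)$-optimal. Round the labels to a grid $v_1,\dots,v_D$ with $D=O(1/\epsilon)$, at a cost of $O(\epsilon)$. Use the finite model in which $a_j(p)=\rho(p-v_j)$, $y$ is the indicator vector of the label, and $\mathcal K$ is the simplex.

Fix $u\in\mathcal K$. It suffices to find polynomials $q_j$, with degree $O(\log(1/\epsilon))$ and coefficients bounded by $\mathrm{poly}(1/\epsilon)$, such that on $I$

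$$q_j\ge a_j-O(\epsilon),\qquad\sum_ju_jq_j\le\max_Iu+O(\epsilon). \tag{3}$$

Indeed, $Tg=\sum_jg_jq_j$ is then an $O(\epsilon)$-certificate, and Theorem 2.2 applies.

If $\rho$ is analytic, it has a uniform $\epsilon$-approximation of degree $O(\log(1/\epsilon))$ on $[-2,2]$, and its translates satisfy (3). Their coefficients are small enough, because a polynomial of degree $K$ that is bounded by a constant on $[-1,1]$ has coefficients $e^{O(K)}$. It remains to treat the finite-order case.

*Step 2: majorants on a short interval.* Mollify $\rho$ at scale $\epsilon$, and add $\epsilon$ times a fixed polynomial solution of $P(\partial)g=1$. Translating gives smooth functions $r_j=a_j+O(\epsilon)$ with $P(\partial)r_j>0$ on $[-1,1]$. Put

$$\pi_j=(1-\epsilon)u_j+\epsilon/D,\qquad M=\max_I\sum_j\pi_jr_j=\max_Iu+O(\epsilon).$$

Let $U\subseteq I$ be a closed interval of length $\min(\delta,|I|)$, with $\delta$ as in Lemma A.1. By the minimax theorem,

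$$\inf_{g_j\in Z}\Big[\max_U\sum_j\pi_jg_j+\sum_j\pi_j\max_U(r_j-g_j)\Big]=\sup_{\mu,\nu_j}\ \inf_{g_j\in Z}\sum_j\pi_j\big[\mu(g_j)+\nu_j(r_j-g_j)\big].$$

Here $\mu$ and the $\nu_j$ range over the weakly compact convex set of probability measures on $U$.

The inner infimum on the right is $-\infty$ unless every $\nu_j$ agrees with $\mu$ on $Z$. If they all agree, Lemma A.1 bounds it by $\sum_j\pi_j\bar\mu(r_j)\le M$. Since $Z$ contains the constants, we can shift a near-minimizer of the left side to obtain $g_j\in Z$ with

$$g_j\ge r_j,\qquad\sum_j\pi_jg_j\le M+\epsilon\qquad\text{on }U .$$

Each $g_j$ is at least $-O(1)$ on $U$. It follows that the $g_j$ satisfy (3) on $U$, and that $|g_j|=O(D/\epsilon)$ there.

*Step 3: passing to polynomials.* For $g\in Z$, let $J(g)=\max_{i<d}|g^{(i)}(p_0)|$, where $p_0$ is an endpoint of $U$. The differential equation gives $|g^{(i)}(p_0)|\le C^iJ(g)$ for all $i$. Apply Markov's inequality for polynomials to the Taylor polynomial of $g$ of degree $d-1$ at $p_0$. This gives

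$$J(g)\le C'|U|^{1-d}\Big(\sup_U|g|+|U|^dJ(g)\Big),$$

where $C$ and $C'$ depend only on $P$. We may choose $\delta\le1/(2C')$ at the outset, and then $J(g_j)\le\mathrm{poly}(1/\epsilon)$.

So each $g_j$ is entire and bounded by $\mathrm{poly}(1/\epsilon)$ on the complex disc of radius $2$. Truncating its Taylor series at $0$ after $O(\log(1/\epsilon))$ terms changes it by at most $\epsilon$ on $[-1,1]$. The resulting polynomials $q_{j,U}$ satisfy (3) on $U$. Their coefficients, and their values on $[-1,1]$, are bounded by $\mathrm{poly}(1/\epsilon)$.

*Step 4: gluing.* Take the Bernstein basis $b_i$ of degree $K'$, with nodes $p_i$. For each $i$, choose an interval $U_i$ as in Step 2 that contains $I\cap[p_i-\delta/2,p_i+\delta/2]$. Set

$$q_j=\sum_ib_i\,q_{j,U_i}.$$

For $p\in I$, Hoeffding's inequality gives

$$\sum_{i:\,p\notin U_i}b_i(p)\le2e^{-K'\delta^2/8}.$$

So $K'=O(\log(1/\epsilon))$ makes the contribution of these indices $O(\epsilon)$. All other indices satisfy (3) at $p$, and hence so do the $q_j$. Finally, the absolute values of the coefficients of each $b_i$ sum to at most $2^{K'}$. So the coefficients of $q_j$ remain bounded by $\mathrm{poly}(1/\epsilon)$. $\square$

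**Proof of Theorem 4.3(b)**

*Step 1: a large Fourier coefficient.* Choose a compactly supported smooth $\zeta$ such that $\zeta\rho$ is not $C^\infty$. By one-sided continuity, $\zeta\rho$ does not even agree almost everywhere with a smooth function. So its Fourier transform is not rapidly decreasing. There is therefore an integer $\lambda\ge1$ such that, for arbitrarily large $\omega$,

$$\Big|\int\zeta(t)\rho(t)e^{\mathrm i\omega t}\,dt\Big|\ge\omega^{-\lambda}. \tag{4}$$

*Step 2: a flat expected reward.* Let $O$ be a bounded open interval on which no admissible $P$ satisfies $P(\partial)\rho\ge0$. As $\psi$ ranges over the nonnegative functions in $C_c^\infty(O)$, the vectors

$$\Big(\int\rho\,\psi^{(i)}\Big)_{1\le i\le2\lambda}$$

form a convex cone in $\mathbb R^{2\lambda}$. If this cone were not the whole space, it would lie in a half-space through the origin. The normal vector of that half-space would give an admissible $P$. So the cone is the whole space.

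Start with a nonnegative smooth bump that equals $1$ on $\operatorname{supp}\zeta+[-1,1]$. Add a function from the cone that cancels its $2\lambda$ integrals, and normalize. This gives a smooth, compactly supported probability density $\psi$ that is bounded away from zero on $\operatorname{supp}\zeta+[-1,1]$. The function

$$F(p)=\int\rho(p+\tau)\psi(\tau)\,d\tau$$

is smooth, and its first $2\lambda$ derivatives vanish at $0$. Fix $B\ge1$ with $\operatorname{supp}\psi\subseteq[-B,B]$.

For a large $\omega$ satisfying (4), set

$$h=\pi/\omega,\qquad N=\lfloor\sqrt\omega\rfloor,\qquad I=[0,Nh].$$

Since $Nh\le\pi\omega^{-1/2}$, the function $F$ varies by $O(\omega^{-\lambda-1/2})$ on $I$.

*Step 3: correlation with parity.* Let $X$ be binomial with $\lfloor N/2\rfloor$ fair trials, and put $\gamma(\tau)=\mathbb E[(-1)^X\rho(\tau+hX)]$. We claim that

$$\int|\gamma|\,\psi=\Omega(\omega^{-\lambda}). \tag{5}$$

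Define $(Ag)(t)=\mathbb E\,g(t-hX)$. Since $\omega h=\pi$, a change of variables gives

$$\int\gamma(\tau)g(\tau)e^{\mathrm i\omega\tau}d\tau=\int\rho(t)(Ag)(t)e^{\mathrm i\omega t}dt. \tag{6}$$

Take $g=\sum_{j=0}^{2\lambda}(\mathrm{Id}-A)^j\zeta$. This function is bounded independently of $\omega$, and for large $\omega$ it is supported in $\operatorname{supp}\zeta+[-1,1]$. Moreover,

$$Ag=\zeta-(\mathrm{Id}-A)^{2\lambda+1}\zeta .$$

The last term has bounded support, and its sup norm is at most

$$(Nh)^{2\lambda+1}\|\zeta^{(2\lambda+1)}\|_\infty=O(\omega^{-\lambda-1/2}).$$

By (4), the right side of (6) has modulus at least $\omega^{-\lambda}/2$ for large $\omega$. Since $|g|\le O(1)\cdot\psi$, this proves (5).

*Step 4: the reduction.* To generate one example, draw $\tau\sim\psi$ and let $\sigma\in\{\pm1\}$ be the sign of $\gamma(\tau)$. Read LPN samples $(z,b)$ until $b=\sigma$. Then output $x=z/\sqrt N$ and $v=-\tau$. Stopping after $N$ attempts introduces only an exponentially small error.

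In the null case, $x$ and $v$ are independent. So every policy with values in $I$ earns at most $\max_IF$.

In the planted case, suppose that $s$ has weight $\lfloor N/2\rfloor$, which happens with probability $\Omega(N^{-1/2})$. Given $\tau$, the vector $z$ has density $1+\sigma\chi_s(z)/2$ with respect to the uniform distribution. For large $\omega$, the vector $w=h\sqrt N\,s$ has norm at most $Nh\le1$. It predicts $h\langle s,z\rangle\in I$ and earns

$$\mathbb E F(hX)+\frac12\int|\gamma|\,\psi\ \ge\ \max_IF+\Omega(\omega^{-\lambda}).$$

The gap is $\Omega(N^{-2\lambda})$, so Lemma 3.1 applies.

*Step 5: unrestricted predictions.* Suppose instead that $\rho$ is nonnegative, compactly supported and not $C^\infty$. In Step 2, let $\psi$ be uniform on a sufficiently long interval centered at $0$. Then $F$ is constant near $0$, and this constant is its maximum over $\mathbb R$. Steps 3 and 4 are unchanged, and the bound in the null case now holds for every real-valued policy. $\square$
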